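# A Short Small-Gain Proof of the Deep MPC Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the convergence theorem of Mishra, Gasparino, Velasquez and Chowdhary for deep model predictive control of systems with bounded matched uncertainty. Under their terminal-cost, boundedness and small-disturbance assumptions, the state tends to the origin if the reconstruction error is at most $\beta\|x\|^2$ on an invariant tube and $\beta$ is below an explicit threshold. The proof multiplies three $\ell^2$ gains and needs neither an auxiliary optimal control problem nor a composite Lyapunov function. It also raises the threshold and removes a restriction on the contraction rate. Two properties used in the original proof, a lower bound on the features and invariance of the tube, are stated as hypotheses. Examples show that the original statement is false if either is omitted.

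## 1 Introduction

A controller that learns while it operates closes two feedback loops. The learning error disturbs the state, and the state determines how well the model can be learned. In Deep MPC [1], a deep neural network (DNN), trained on two time scales as in [2], cancels a matched uncertainty, while tube-based model predictive control (MPC) [3] absorbs the remainder. Theorem 1 of [1] gives conditions under which the state converges to the origin. Its proof introduces a second optimal control problem and compares the two value functions. It then squares the resulting inequality and balances it against the weight error in a composite Lyapunov function.

The tools for a shorter argument are classical. The small-gain principle goes back to Zames [4]. Energy bounds for gradient adaptation, and their use with that principle, are developed in [5, 6]. Shifting an optimal input sequence is the standard device of robust MPC [3, 7]. Least-mean-square adaptation is combined with MPC to obtain finite-gain bounds for other controllers in [8, 9], and state-dependent bounds on the reconstruction error appear in [10]. None of these ideas is new here, and the one-step estimates behind our two lemmas have counterparts in [1].

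Our goal is to prove the theorem directly, by going once around the loop

$$\text{reconstruction error}\ \longrightarrow\ \text{uncancelled input}\ \longrightarrow\ \text{optimal cost}\ \longrightarrow\ \text{reconstruction error}.$$

Three observations shorten the argument.

- The shifted input sequence is feasible whatever the network does next. One induction therefore replaces the second control problem, the four-part lemma about it, and the separate tube proposition.
- The weight projection is nonexpansive, which removes the trace calculation for its correction terms.
- The cost obeys a linear recursion, to which the triangle inequality in $\ell^2$ applies as it stands. There is no Lyapunov function to find and no weight to tune. The condition $\gamma^2<1/2$ on the contraction rate, which came from squaring, disappears.

We know of no other proof of this theorem. All comparisons are with [1]; we have not seen the text of the related manuscript [11].

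The system is described in §2 and the controller in §3. In §4 we state the theorem and explain its relation to the printed statement in [1], including two hypotheses that must be made explicit. Examples are in §5, and §6 concludes. The appendix contains the proofs, which use no result of [1].

Throughout, $\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|v\|_M^2=v^\top Mv$. A matrix $M$ has columns $M^{(i)}$ and pseudo-inverse $M^\dagger$. For a sequence $s$ and a given time window $n\le t\le T$, we write

$$|s|:=\Big(\sum_{t=n}^T\|s_t\|^2\Big)^{1/2}.$$

## 2 Problem setup

The plant, as in [1], is

$$x_{t+1}=f(x_t)+g(x_t)\big(u_t+h(x_t)\big),\tag{1}$$

with the following standing properties.

- **(1-a)** The state $x_t$ lies in a compact set $\mathcal X\subset\mathbb R^d$, and $u_t\in\mathbb U:=\{u\in\mathbb R^m:\|u\|_\infty\le u_{\max}\}$.
- **(1-b)** The known maps $f,g$ are Lipschitz, $g(x)$ has rank $m$, and $\|g(x)\|\le\delta_g$.
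- **(1-c)** The unknown map $h$ is continuous, and $\|g(x)h(x)\|\le w_{\max}$.

The nominal model is $\bar f(x,u):=f(x)+g(x)u$.

## 3 Deep model predictive controller

This section recalls the controller of [1]. Its input $u_t=u_t^a+u_t^m$ is the sum of a network component and an MPC component.

### 3.1 Deep neural network

After the $j$th training of the hidden layers, the network provides a feature map $\phi_j$, and

$$h(x)=W^{*\top}\phi_j(x)+\varepsilon_j(x).$$

Here $W^*$ is a fixed ideal weight matrix and $\varepsilon_j$ is the reconstruction error. The method of training the hidden layers plays no role below.

**Assumption 1.** There are positive constants $\bar W_i,\mu,\sigma$ such that

$$W^*\in\mathcal K:=\{K:\|K^{(i)}\|\le\bar W_i,\ i=1,\dots,m\}$$

and $\mu\le\|\phi_j(x)\|\le\sigma$ for all $j$ and all $x\in\mathcal X$.

The first feature is the constant $1$, so $\mu=1$ is always allowed.

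Write $\varphi_t:=\phi_j(x_t)$ and $e_t:=\varepsilon_j(x_t)$, where $j$ is the index in use at time $t$. Given $K_0\in\mathcal K$ and a learning rate $\theta$, the controller sets

$$u_t^a=-K_t^\top\varphi_t,\qquad K_{t+1}=\operatorname{Proj}\Big(K_t+\frac{\theta\,\varphi_t\tilde u_t^\top}{\|\varphi_t\|^2}\Big).\tag{2}$$

The map $\operatorname{Proj}$ rescales each column that is too long, so it is the Frobenius projection onto the convex set $\mathcal K$. The measured signal $\tilde u_t:=g(x_t)^\dagger\big(x_{t+1}-\bar f(x_t,u_t^m)\big)$ equals the uncancelled input $u_t^a+h(x_t)$. Thus

$$x_{t+1}=\bar f(x_t,u_t^m)+g(x_t)\tilde u_t,\qquad (K_t-W^*)^\top\varphi_t=e_t-\tilde u_t.\tag{3}$$

Since $K_t\in\mathcal K$, we have

$$\|u_t^a\|\le u^a_{\max}:=\sigma\Big(\sum_i\bar W_i^2\Big)^{1/2},\qquad \|g(x_t)\tilde u_t\|\le w'_{\max}:=\delta_gu^a_{\max}+w_{\max}.$$

Put $\mathbb U':=\{u:\|u\|_\infty\le u_{\max}-u^a_{\max}\}$ and $\mathbb W':=\{w:\|w\|\le w'_{\max}\}$.

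### 3.2 Reference tracking MPC

An offline governor supplies a trajectory $(x_t^r,u_t^r)$ of the nominal model with $x_0^r=x_0$, $u_t^r\in\mathbb U'$, and $(x_t^r,u_t^r)=(0,0)$ for $t\ge N$. For $Q,R,Q_f\succ0$, the stage and terminal costs are

$$\ell_t(x,u):=\|x-x_t^r\|_Q^2+\|u-u_t^r\|_R^2,\qquad c_{\rm f}(x):=\|x\|_{Q_f}^2.$$

An input sequence $\mathbf v=(v_0,\dots,v_{N-1})$ applied from $x$ has cost

$$J_t(x,\mathbf v):=c_{\rm f}(z_N)+\sum_{i=0}^{N-1}\ell_{t+i}(z_i,v_i),\qquad z_0=x,\quad z_{i+1}=\bar f(z_i,v_i).$$

The component $u_t^m$ is the first entry of a minimizer of

$$V_t:=\min\{J_t(x_t,\mathbf v):\ v_0+u_t^a\in\mathbb U,\ \ v_1,\dots,v_{N-1}\in\mathbb U'\}.\tag{4}$$

The number $V_t$ is written $V_m(x_t)$ in [1]. Because $\|u_t^a\|\le u^a_{\max}$, *every sequence in $(\mathbb U')^N$ is feasible for (4) at every time.*

**Assumption 2.** There is $\alpha>0$ such that, whenever $c_{\rm f}(x)\le\alpha$, some $u'\in\mathbb U'$ satisfies

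$$c_{\rm f}(\bar f(x,u'))+\|x\|_Q^2+\|u'\|_R^2\le c_{\rm f}(x).$$

## 4 Stability

The first lemma bounds the gain of the adaptation law.

**Lemma 1.** *Let Assumption 1 hold, let $0<\theta<2$, and put $a:=1-\theta/2$. On every window $n\le t\le T$,*

$$|\tilde u|\le C_n+\frac{\sigma}{a\mu}\,|e|,\qquad C_n:=\frac{\sigma\|K_n-W^*\|_F}{\sqrt{a\theta}}.$$

To bound the gain of the MPC, we use the constants of [1]. Let $0<c_1\le c_2$ satisfy

$$c_1\|x_t-x_t^r\|^2\le\ell_t(x_t,u_t^m)\le V_t\le c_2\|x_t-x_t^r\|^2\quad\text{for all }t.\tag{5}$$

Fix $0<c\le\alpha$ and define the tube

$$X_c:=\{x:\ J_t(x,\mathbf v)\le c\ \text{ for some }t\text{ and some }\mathbf v\in(\mathbb U')^N\}.$$

Let $c_3>0$ be a Lipschitz constant on $X_c+\mathbb W'$ common to all $J_t(\cdot,\mathbf v)$ with $\mathbf v\in(\mathbb U')^N$. This tube is contained in that of [1], so the constant $c_3$ used there qualifies. The existence of $c_1,c_2,c_3$ is checked in the appendix. Set

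$$\gamma:=1-\frac{c_1}{c_2}\in[0,1),\qquad \bar c:=\frac{c_3w'_{\max}}{1-\gamma}.$$

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $\bar c\le c$. Then for all $t$,*

$$V_{t+1}\le\gamma V_t+c_3\|g(x_t)\tilde u_t\|\le\max\{V_t,\bar c\}\le c.\tag{6}$$

Only the eventual behavior of the state matters for convergence, so the constants may be localized. Let $\hat N\ge N$, and let $\hat{\mathcal X}$ be an *invariant tube*, by which we mean any set that contains $x_t$ for all $t\ge\hat N$. In [1] this is a sublevel set $\mathcal X_{\hat c}(0)$ of the optimal cost that contains $x_{\hat N}$. By Lemma 2, every such set with $\bar c\le\hat c\le c$ qualifies.

Let $\hat c_3,\hat\delta_g>0$ be any constants such that

$$V_{t+1}\le\gamma V_t+\hat c_3\|g(x_t)\tilde u_t\|,\qquad\|g(x_t)\|\le\hat\delta_g\qquad(t\ge\hat N).\tag{7}$$

By Lemma 2 and (1-b), the choice $\hat c_3=c_3$, $\hat\delta_g=\delta_g$ is available whenever $\bar c\le c$.

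**Assumption 3.** For some $\beta>0$, the bound $\|\varepsilon_j(x)\|\le\beta\|x\|^2$ holds for every $j$ and every $x$ in the invariant tube $\hat{\mathcal X}$.

**Theorem 1.** *Let the plant (1) be controlled by (2) and (4), with $0<\theta<2$, and let Assumptions 1–3 hold. If $w'_{\max}\le\frac{c_1}{c_2c_3}c$ and*

$$\beta<\beta^*:=\frac{c_1\mu}{\sigma\hat c_3\hat\delta_g}\,(1-\gamma)\Big(1-\frac\theta2\Big),\tag{8}$$

*then $\sum_t\|x_t\|^4<\infty$. In particular, $x_t\to0$.*

Theorem 1 of [1] assumes the same disturbance bound with strict inequality. It also requires $\theta<1$, $\gamma^2<1/2$, and the case $\mu=m$ of

$$\beta<\frac{c_1\mu}{\sqrt2\,\sigma\hat c_3\hat\delta_g}\sqrt{(1-2\gamma^2)(1-\theta)}.\tag{9}$$

Condition (9) implies (8), because

$$(1-\gamma)^2=\frac{1-2\gamma^2}{2}+\frac{(1-2\gamma)^2}{2},\qquad\Big(1-\frac\theta2\Big)^2=1-\theta+\frac{\theta^2}{4}.$$

**Remark 1 (the printed statement).** The proof in [1] relies on two properties that its theorem does not list.

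1. *The feature bound.* The factor $m$ comes from the inequality $m^2\le\|\phi_j(x_t)\|^2$, invoked in the proof of Lemma 1(ii) there. This is Assumption 1 with $\mu=m$. It is automatic for $m=1$, but not for $m\ge2$.
2. *Invariance.* The set $\mathcal X_{\hat c}(0)$ is treated as invariant, and the local bounds are applied at every $t\ge\hat N$. Invariance is automatic for $\hat c\ge\bar c$, but not for smaller levels.

With these two properties, the theorem of [1] is a special case of Theorem 1. With either one omitted, it is false, as the next section shows.

## 5 Examples

These examples are not needed for the proof. In both, take

$$d=m,\quad N=\hat N=1,\quad f=0,\quad g=Q=R=Q_f=I,\quad u_{\max}=2,\quad\|x_0\|=1.$$

Use only the bias feature $\phi_j\equiv1$, with $W^*=0$ and $\varepsilon_j=h$. Then $\mu=\sigma=\delta_g=\hat\delta_g=1$ and

$$J_t(x,v)=\|x-x_t^r\|^2+2\|v\|^2.$$

We will have $u^a_{\max}\le1$, so $u_t^m=0$ and $V_t=\|x_t-x_t^r\|^2$. Assumption 2 holds with $u'=0$ for every $\alpha$.

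We may take $c_1=1$, any $c_2\ge1$, and $c_3=2(\sqrt c+1+w'_{\max})$. The disturbance condition then holds strictly once $c$ is large. Let $\mathcal X$ be a ball containing $X_c+\mathbb W'$. With $k_t:=K_t^\top$, the closed loop is

$$x_{t+1}=h(x_t)-k_t,\qquad k_{t+1}=\operatorname{Proj}(k_t+\theta x_{t+1}),$$

where $\operatorname{Proj}$ clips the $i$th entry to $[-\bar W_i,\bar W_i]$.

**Example 1 (the threshold).** For $0<\theta<2$ and $a=1-\theta/2$, let

$$h(x)=-\frac{a\,\|x\|\,x}{\max\{1,\|x\|^2\}},\qquad x_0=\frac{(1,\dots,1)^\top}{\sqrt m},\qquad k_0=\frac\theta2x_0,\qquad\bar W_i=\frac{\theta}{2\sqrt m}.$$

Substitution gives $x_t=(-1)^tx_0$ and $k_t=\frac\theta2x_t$, so the state does not converge.

Assumption 3 holds everywhere with $\beta=a$. Also $w'_{\max}=\theta/2+a=1$, so $V_{t+1}=\|\tilde u_t\|^2\le\|\tilde u_t\|$, and $\hat c_3=1$ is admissible. There are two consequences.

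- With $c_2=1$ we have $\gamma=0$ and $\beta=\beta^*$. Thus equality cannot be allowed in (8), whatever the learning rate.
- With $\theta=1/2$ and $c_2=4/3$ we have $\gamma=1/4$ and $\beta=3/4$. The threshold printed in [1] is $m\sqrt{7/32}$, which exceeds $3/4$ for every $m\ge2$. Hence the factor $m$ is not valid without the feature bound.

If one insists on the larger constant $\hat c_3=c_3$, the second conclusion still holds for all large $m$, since $c_3$ does not depend on $m$.

**Example 2 (invariance).** Let $m=1$, $\theta=1/2$, $c_2=4/3$, and $\bar W_1=x_0=k_0=1$. Choose a bounded continuous $h$ that vanishes on $[-\frac12,\frac12]$, with $h(1)=1$ and $h(-1)=\frac32$. The pair $(x_t,k_t)$ follows the cycle

$$(1,1)\to(0,1)\to(-1,\tfrac12)\to(1,1).$$

At time $\hat N=1$ the state lies in the sublevel set $\mathcal X_{1/4}(0)=[-\frac12,\frac12]$. On this set the error bound holds for every $\beta>0$. Entering such a set, without remaining in it, therefore does not imply convergence.

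## 6 Conclusion

Under the hypotheses of Theorem 1, Deep MPC converges because the product of three gains is less than one:

$$\underbrace{\frac{\sigma}{\mu(1-\theta/2)}}_{\text{adaptation}}\cdot\underbrace{\frac{\hat c_3\hat\delta_g}{1-\gamma}}_{\text{MPC}}\cdot\underbrace{\frac{\beta}{c_1}}_{\text{reconstruction}}<1.$$

This condition covers all $\gamma\in[0,1)$ and $\theta\in(0,2)$, and it is sharp at $\gamma=0$. We make no claim of sharpness for a fixed $\gamma>0$.

## Appendix: Proofs

**Proof of Lemma 1.** Let $D_t:=\|K_t-W^*\|_F^2$. Projection onto the convex set $\mathcal K$ does not increase the distance to $W^*\in\mathcal K$. Expanding the square in (2) and using (3) therefore gives

$$D_{t+1}-D_t\le\frac{2\theta}{\|\varphi_t\|^2}\big(\tilde u_t^\top e_t-a\|\tilde u_t\|^2\big)\le\frac\theta a\Big(\frac{\|e_t\|^2}{\mu^2}-\frac{a^2\|\tilde u_t\|^2}{\sigma^2}\Big).$$

The second step uses $2a\,\tilde u_t^\top e_t\le\|e_t\|^2+a^2\|\tilde u_t\|^2$ and then $\mu\le\|\varphi_t\|\le\sigma$. Sum over the window and use $D_{T+1}\ge0$ to obtain

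$$|\tilde u|^2\le C_n^2+\Big(\frac{\sigma}{a\mu}\Big)^2|e|^2.$$

Taking square roots proves the claim. ∎

**Proof of Lemma 2.** By (5), $V_0=0$. Suppose $V_t\le c$, and let $\mathbf v$ be the minimizer used in (4), with predicted states $z_i$. Since $c_{\rm f}(z_N)\le V_t\le\alpha$, Assumption 2 supplies an input $u'$ for $z_N$. Put

$$\mathbf v^+:=(v_1,\dots,v_{N-1},u')\in(\mathbb U')^N.$$

The reference vanishes at time $t+N$, so by Assumption 2 the appended stage and the new terminal cost together cost at most $c_{\rm f}(z_N)$. With (5), this gives

$$J_{t+1}(z_1,\mathbf v^+)\le V_t-\ell_t(x_t,u_t^m)\le\gamma V_t.$$

Hence $z_1\in X_c$ and $x_{t+1}=z_1+g(x_t)\tilde u_t\in X_c+\mathbb W'$. Since $\mathbf v^+$ is feasible at time $t+1$,

$$V_{t+1}\le J_{t+1}(x_{t+1},\mathbf v^+)\le\gamma V_t+c_3\|g(x_t)\tilde u_t\|\le\gamma V_t+(1-\gamma)\bar c.$$

The last expression is at most $\max\{V_t,\bar c\}\le c$. This proves (6) and completes the induction. ∎

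**Proof of Theorem 1.** The disturbance condition says that $\bar c\le c$, so Lemma 2 applies and constants satisfying (7) exist. Put $b:=\hat c_3\hat\delta_g$ and work on a window $\hat N\le t\le T$. There $x_t^r=0$, so Assumption 3 and (5) give $\|e_t\|\le\beta\|x_t\|^2\le(\beta/c_1)V_t$.

By (7), $V_{t+1}\le\gamma V_t+b\|\tilde u_t\|$. The triangle inequality in $\ell^2$, followed by Lemma 1, yields

$$|V|\le V_{\hat N}+\gamma|V|+b|\tilde u|\le V_{\hat N}+bC_{\hat N}+\Big(\gamma+\frac{b\sigma\beta}{a\mu c_1}\Big)|V|.$$

Condition (8) says exactly that the coefficient in parentheses is less than $1$. Thus $|V|$ is bounded independently of $T$, and

$$c_1^2\sum_{t\ge\hat N}\|x_t\|^4\le\sum_{t\ge\hat N}V_t^2<\infty.\qquad∎$$

**Existence of the constants.** The lower bound in (5) holds with $c_1=\lambda_{\min}(Q)$.

For the upper bound, let $L>0$ be a Lipschitz constant of $\bar f(\cdot,u)$ for all $u\in\mathbb U'$. The reference inputs are feasible for (4), and applying them from $x_t$ gives $\|z_i-x_{t+i}^r\|\le L^i\|x_t-x_t^r\|$. Since $x_{t+N}^r=0$, we may take

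$$c_2=L^{2N}\|Q_f\|+\|Q\|\sum_{i=0}^{N-1}L^{2i}.$$

Finally, $X_c$ is bounded because $J_t(x,\mathbf v)\ge\|x-x_t^r\|_Q^2$. Each $J_t$ is locally Lipschitz in $(x,\mathbf v)$, the set $(\mathbb U')^N$ is compact, and $J_t=J_N$ for $t\ge N$. A common Lipschitz constant $c_3$ on $X_c+\mathbb W'$ therefore exists. ∎
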